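\documentclass[10pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Get}{\textsf{Get}}
\newcommand{\Free}{\textsf{Free}}
\newcommand{\Call}{\textsf{Call}}
\newcommand{\Collect}{\textsf{Collect}}
\newcommand{\eps}{\varepsilon}

\title{A Short Analysis of the LevelArray Long-Lived Renaming Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In long-lived renaming, $n$ asynchronous processes repeatedly acquire and release distinct names
from a small range. The LevelArray of Alistarh, Kopinsky, Matveev and Shavit solves this problem by
probing a sequence of shrinking batches of slots at random. Their main theorem concerns an oblivious
adversary and polynomially many acquisitions: each acquisition takes constant expected time, and with
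high probability all of them take $O(\log\log n)$ steps.

We give a short, self-contained proof of this theorem for the unmodified algorithm, with any bounded
numbers of probes per batch that are at least $16$, as in the original analysis. The only
probabilistic tools are the chain rule and the union bound. The same argument recovers the
self-healing property, and the bounds for each individual acquisition in an infinite execution, when
names are released within polynomially many steps and the probe counts are equal or satisfy a mild
growth condition.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Threads that share a data structure often have to announce their presence, for instance so that
memory they are reading is not reclaimed. A common mechanism is an array in which a thread claims a
slot on arrival and gives it back on departure. Finding a free slot quickly, in an array not much
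larger than the number $n$ of threads, is an instance of \emph{long-lived renaming}~\cite{MA95}.

The \emph{LevelArray} of Alistarh, Kopinsky, Matveev and Shavit~\cite{AKMS14} divides the array into
batches of geometrically decreasing size. A thread tries a constant number of random slots in each
batch, in order, until it finds a free one. Their main theorem states that, over polynomially many
operations scheduled by an oblivious adversary, a slot is found in constant expected time, and in
$O(\log\log n)$ steps with high probability.

The intuition is that few threads get past a sparse batch, so the next batch is much sparser still.
The obstacle is timing. The adversary fixes the order of \emph{steps}, but every failed probe delays
all later operations of the same thread. The set of operations that hold slots at a given time is
therefore random, and it is correlated with the probes we wish to analyze. The proof
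in~\cite{AKMS14} first bounds the probability that one thread is in a given batch, by summing over
its operations and their possible starting times. It then argues about correlations between threads,
applies a Chernoff bound for dependent variables, and runs an induction over the operations.

In this paper, we replace these four steps by one union bound. Suppose that we are told that a
thread holds a slot at time $t$, and also \emph{how many probes} it needed to win that slot. Then
only one of its operations can be responsible, and we can recognize this operation \emph{before it
flips any coin}. So, to certify that a batch is overcrowded, we list its occupants together with
their probe counts. Such a list can be checked while the execution unfolds, and its probability is
bounded by a product with one factor per failed probe. The sum over all lists is a power of a
geometric series.

This proves the theorem of~\cite{AKMS14} in its original model, with arbitrarily long delays between
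operations, whenever the numbers of probes per batch are bounded and at least $16$
(Theorem~\ref{thm:poly}). The original analysis requires, in addition, that one of these numbers grow
with the exponents of the execution length and of the error probability; ours does not. A small
variation gives the second theorem of~\cite{AKMS14}, on infinite executions in which slots are
released within polynomially many steps. There we assume a growth condition on the probe counts,
which holds in particular when they are all equal (Theorem~\ref{thm:infty}).

\paragraph{Roadmap.} Sections~\ref{sec:model}--\ref{sec:algorithm} recall the model, earlier work
and the algorithm. The main theorem is proved in Section~\ref{sec:poly}, and
Section~\ref{sec:infty} adapts the proof to infinite executions.

\section{System Model and Problem Statement}
\label{sec:model}

We work in the model of~\cite{AKMS14}. At most $n$ processes take part in an execution. They share an
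array of \emph{slots}, all initially free. A \emph{probe} is an atomic test-and-set on a slot: it
\emph{wins}, and occupies the slot, if the slot is free, and otherwise it \emph{loses}.

Each process has an \emph{input}, which is a sequence of operations of four kinds. A \Get{} makes
probes, one per step, until it wins a slot. The process \emph{holds} that slot until its next
\Free{}, which releases it in one step. These two kinds alternate, with a \Get{} first. Anywhere
between them there may be \Collect{} operations, which read the array in a fixed number $O(n)$ of
steps, and \Call{} operations, which are single steps of unrelated work. A process that has exhausted
its input takes idle steps.

The \emph{schedule} specifies which process takes each step. \emph{Time $t$} is the moment just after
step $t$. The adversary is \emph{oblivious}: it fixes the schedule and all inputs before any coin is
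flipped. We identify an operation by its process and its position in that process's input. Its
\emph{cost} is the number of steps that the process executes in it. Since test-and-set never gives a
slot to two holders, and the costs of \Free{} and \Collect{} are fixed, the problem is to bound the
cost of \Get{}.

\section{Related Work}
\label{sec:rw}

Renaming originates with Attiya et al.~\cite{ABDPR90}, and its long-lived form is due to Moir and
Anderson~\cite{MA95}. Tables with shrinking levels and doubly exponentially decaying occupancy go
back to Broder and Karlin~\cite{BK90}. Alistarh, Aspnes, Giakkoupis and Woelfel~\cite{AAGW13} used
such a structure for one-shot renaming in $O(\log\log n)$ steps. In the one-shot problem each process
has a single operation, so the timing obstacle does not arise.

The closest work is the analysis in~\cite{AKMS14}; see also Kopinsky's thesis~\cite{Kop14}. We know
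of no other proof of the long-lived bounds. We keep two of its ideas: showing that no batch becomes
overcrowded, and healing one batch at a time. Moreover, the disjointness behind our
Lemma~\ref{lem:candidate} already appears in the proof of~\cite[Lemma~2]{AKMS14}, where it shows that
certain probabilities sum to at most one. Our contribution is to use it to select operations in
advance, for many processes at once, which removes the need to study their correlations.

The remaining ingredients are standard. Thresholds that square from one level to the next are
familiar from layered induction~\cite{ABKU99}, and bounding an upper tail by a sum over subsets is a
classical device; see, e.g.,~\cite{SSS95}. We do not use any result of these papers as a black box.

\section{The Algorithm}
\label{sec:algorithm}

As in~\cite{AKMS14}, we take $n$ to be a power of two; logarithms are binary. The main array consists
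of \emph{batches} $B_0,\dots,B_{\log n-1}$, where
\[
|B_0|=3n/2, \qquad |B_j|=n/2^{j+1}\quad (j\ge 1).
\]
A \Get{} visits the batches in order. In $B_j$ it makes up to $c_j$ probes, each at a fresh uniformly
random slot, and it returns as soon as a probe wins. Throughout the paper,
\[
16\le c_j\le c \quad\text{for all $j$, where $c$ is a constant.}
\]
A \Get{} that loses in every batch scans a backup array of $n$ slots from left to right.

This scan, taken from~\cite{MA95}, always succeeds. Indeed, a process moves past backup slot $i$ only
while another process holds it, so by induction on $i$ at most $n-i$ processes are ever scanning or
holding beyond slot $i$ at once. Hence every \Get{} costs at most
\[
L=c\log n+n .
\]

\section{Analysis}
\label{sec:analysis}

\paragraph{Preliminaries.} We may assume that $n$ is large, since otherwise $L$ is a constant. The
\emph{load} of a batch is the fraction of its slots that are occupied. Given the execution so far, a
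probe in a batch loses with probability equal to the current load of that batch.

Suppose that we \emph{mark} some probes in the main array, deciding on each from the execution that
precedes it, before its slot is drawn. Applying the chain rule to the marked probes in chronological
order gives, for fixed $A$ and $p$,
\begin{equation}
\label{eq:chain}
\Pr[\,\text{at least $A$ probes are marked, and the first $A$ all lose at loads at most $p$}\,]
\le p^{A}.
\end{equation}
Note that the bound on the loads is part of the event; we do not condition on it.

Let $\ell=\lceil\log\log n\rceil$ and $J=\ell+r$, where the constant integer $r\ge1$ will be chosen
later. Define
\[
p_j=\max\bigl\{(2/3)^{2^j},\,n^{-1/2}\bigr\},
\qquad
\eps=(2/3)^{\sqrt n/2^{J+1}}=2^{-\Omega(\sqrt n/\log n)} .
\]
Then $p_j=n^{-1/2}$ for $j\ge\ell$. Since $2^{j-1}\ge j$ and $n^{-1/2}\le(2/3)^J$, we also have
\begin{equation}
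\label{eq:p}
p_{j-1}^2\le p_j\le p_{j-1}\le (2/3)^j \qquad (1\le j\le J).
\end{equation}

\begin{definition}[Overcrowding and Balance]
Batch $B_j$ is \emph{overcrowded} if its load exceeds $p_j$. The array is \emph{balanced} if none of
$B_0,\dots,B_J$ is overcrowded.
\end{definition}

\noindent At most $n$ slots are ever occupied at once, so $B_0$ is never overcrowded.

\subsection{Analysis of Polynomial-Length Executions}
\label{sec:poly}

We prove Theorem~1 of~\cite{AKMS14} in the following form. There is no limit on the length of the
schedule, or on the number of \Call{} and \Collect{} operations.

\begin{theorem}
\label{thm:poly}
Fix constants $\alpha\ge1$ and $\gamma>0$, and let $16\le c_j\le c$ for all $j$. Suppose that an
oblivious adversary gives each process at most $M=O(n^\alpha)$ \Get{} operations. Then every \Get{}
has expected cost $O(1)$, and with probability at least $1-n^{-\gamma}$ all of them have cost
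$O(\log\log n)$.
\end{theorem}

We begin with the deterministic observation that handles timing.

\begin{lemma}
\label{lem:candidate}
Fix a time $t$, a process $q$ and an integer $k\ge1$. In every execution we can designate at most one
\Get{} of $q$ as its \emph{$k$-candidate}, deciding on each \Get{} before its first step, so that the
following holds. If at time $t$ process $q$ holds a slot won by the $k$th probe of a \Get{}, then
that \Get{} is the $k$-candidate.
\end{lemma}

\begin{proof}
Let $\tau$ be the number of steps of $q$ up to time $t$, which is fixed by the schedule. For a \Get{}
of $q$, let $s$ be the number of steps that $q$ takes before it, and let $h$ be the number of steps
that the input places between it and its \Free{} ($h=\infty$ if there is no \Free{}). The
\emph{window} $[s,s+h]$ is known before the \Get{} starts. The next \Get{} of $q$ is preceded by more
than $s+h$ steps of $q$, so the windows of $q$ are disjoint. Designate the \Get{}, if any, whose
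window contains $\tau-k$. A slot won by the $k$th probe is held at time $t$ exactly when
$s+k\le\tau\le s+k+h$, that is, when $\tau-k$ lies in the window.
\end{proof}

The next proposition is the core of the proof.

\begin{prop}
\label{prop:witness}
Fix a time $t$ and an index $1\le j\le J$. The probability that $B_j$ is overcrowded at time $t$ and
the array is balanced at all earlier times is at most $\eps$.
\end{prop}

\begin{proof}
Put $p=p_{j-1}$ and $m=\lceil p_j|B_j|\rceil$. If the event occurs, then some set $Q$ of $m$
processes holds slots of $B_j$ at time $t$. For $q\in Q$, let $a_q$ be the number of probes in
$B_{j-1}\cup B_j$ lost by the \Get{} that won the slot of $q$. We have $a_q\ge c_{j-1}\ge16$, and all
these probes lost at loads at most $p$, because the array was balanced. Call $(Q,(a_q)_{q\in Q})$ a
\emph{witness} for the event.

Now fix $Q$ and the numbers $a_q$ in advance, and let $A=\sum_{q\in Q} a_q$. These data determine the
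position of each winning probe within its \Get{}, namely $k_q=\sum_{i<j-1}c_i+a_q+1$. For each
$q\in Q$, mark the first $a_q$ probes that the $k_q$-candidate of $q$ makes in $B_{j-1}\cup B_j$. By
Lemma~\ref{lem:candidate}, each mark is decided from the preceding execution. By the same lemma, if
the event occurs with this witness, then exactly $A$ probes are marked and all of them lose at loads
at most $p$. By~\eqref{eq:chain}, this has probability at most $p^A$.

Summing over witnesses, and using $p\le 2/3$, we bound the probability of the event by
\[
\binom nm\Bigl(\sum_{a\ge16}p^{a}\Bigr)^{m}
\le\Bigl(\frac{3e\,n\,p^{16}}{m}\Bigr)^{m}.
\]
By~\eqref{eq:p}, $n/m\le 2^{j+1}/p^2$ and $p\le(2/3)^j$. The base on the right is thus at most
$6e\,\bigl(2\cdot(2/3)^{14}\bigr)^j\le 6e/100<2/3$. Finally, $m\ge\sqrt n/2^{J+1}$, so
$(2/3)^m\le\eps$.
\end{proof}

It remains to record that operations are fast in a balanced array. Let
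$K=c_0+\dots+c_J=O(\log\log n)$.

\begin{prop}
\label{prop:fast}
Let $X$ be the cost of a given \Get{}, and let $\delta$ bound the probability that the array is
unbalanced just before one of its probes. Then
\[
\Pr[X>K]\le\delta+n^{-8r}
\qquad\text{and}\qquad
\mathbb E[X]\le 3+L\,(\delta+n^{-8r}).
\]
\end{prop}

\begin{proof}
Outside an event of probability at most $\delta$, having $X>K$ requires the \Get{} to lose all its
probes in $B_{\ell+1},\dots,B_J$ at loads at most $n^{-1/2}$. There are at least $16r$ such probes,
so~\eqref{eq:chain} gives the first bound. Likewise, marking the first $k$ probes gives
$\Pr[X>k]\le\delta+(2/3)^k$ for $0\le k<K$. The second bound follows from
$\mathbb E[X]=\sum_{0\le k<L}\Pr[X>k]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The array can first become unbalanced only through a probe. Although the schedule may be very long,
few of its steps can ever be probes. Indeed, at any probe of a given \Get{}, the number of steps that
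its process has taken outside \Get{} operations is fixed by the input, and the number taken inside
them is between $1$ and $ML$. So the probes of this \Get{} lie in a fixed set of at most $ML$ steps
of the schedule. Applying Proposition~\ref{prop:witness} to these steps, for each of the at most $nM$
\Get{} operations and each $j$, shows that the array is ever unbalanced with probability at most
\[
\delta=nM^2LJ\eps=n^{-\omega(1)} .
\]
Take $r=\lceil\alpha+\gamma\rceil$. By Proposition~\ref{prop:fast}, every \Get{} has expected cost at
most $3+o(1)$, and the probability that some \Get{} costs more than $K$ is at most
$nM(\delta+n^{-8r})\le n^{-\gamma}$.
\end{proof}

\paragraph{Notes on the Argument.} In order to apply the Chernoff bound of Panconesi and
Srinivasan~\cite{PS97}, the proof of~\cite[Proposition~2]{AKMS14} bounds the probability that one
process is in a batch \emph{given} that certain others are, and given that the array has stayed
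balanced. That step is delicate, because these conditions can depend on coins that the process has
already flipped. No such conditional probability occurs above. We expose probes only in the order in
which they happen, and the event attached to a witness is bounded by~\eqref{eq:chain} however the
operations interleave.

\subsection{Infinite Executions}
\label{sec:infty}

An infinite execution may eventually overcrowd a batch. Following~\cite{AKMS14}, we show that the
array recovers, provided that slots are not kept for too long.

\begin{definition}[Compactness]
A schedule, together with its inputs, is \emph{compact} if there is an integer $D=n^{O(1)}$ such
that, in every execution, a \Get{} that starts at step $t$ is followed by its \Free{} before step
$t+D$.
\end{definition}

\begin{theorem}
\label{thm:infty}
Fix a constant $\gamma>0$. Let $16\le c_j\le c$ for all $j$, and $c_j\le 2^{j-1}c_{j-1}$ for
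$j\ge1$. Under an oblivious compact schedule, each individual \Get{} has expected cost $O(1)$, and
has cost $O(\log\log n)$ with probability at least $1-n^{-\gamma}$.
\end{theorem}

The growth condition holds when all the $c_j$ are equal. For large $n$ it also holds for the values
called for in~\cite{AKMS14}, namely $16$ everywhere except for a larger constant in batch
$\log\log n-1$.

\paragraph{Proof Strategy.} We repeat the witness count, but mark probes in $B_{j-1}$ only, so that
nothing is assumed about the past of $B_j$. By compactness, only the last $D$ steps matter. Balance
therefore spreads from $B_0$ at the rate of one batch per $D$ steps.

\begin{lemma}[Self-Healing]
\label{lem:heal}
Under the hypotheses of Theorem~\ref{thm:infty}, condition on an arbitrary execution up to a time
$t_0$. For $0\le j\le J$ and $t\ge t_0+jD$, batch $B_j$ is overcrowded at time $t$ with probability
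at most $(D+1)^j\eps$.
\end{lemma}

\begin{proof}
We use induction on $j$, recalling that $B_0$ is never overcrowded. For $j\ge1$, the probability that
$B_{j-1}$ is overcrowded at one of the times $t-D,\dots,t-1$ is at most $D(D+1)^{j-1}\eps$. It
suffices to bound by $\eps$ the probability that this does not happen and yet $B_j$ is overcrowded at
time $t$.

Put $p=p_{j-1}$, $m=\lceil p_j|B_j|\rceil$ and $\kappa=c_{j-1}$. In this event, some set $Q$ of $m$
processes holds slots of $B_j$ at time $t$. By compactness, their \Get{} operations started after
time $t-D\ge t_0$, so each of them lost $\kappa$ probes in $B_{j-1}$ at loads at most $p$. Fix $Q$
and, for each $q\in Q$, one of the $c_j$ possible positions $k_q$ of the winning probe. Mark the
probes that the $k_q$-candidates make in $B_{j-1}$ after time $t_0$. By Lemma~\ref{lem:candidate}
and~\eqref{eq:chain}, which applies equally to the execution after $t_0$, this witness has
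probability at most $p^{\kappa m}$. The sum over witnesses is at most
\[
\binom nm c_j^{\,m}\,p^{\kappa m}\le\bigl(e\,c_j\,2^{j+1}p^{\kappa-2}\bigr)^m .
\]
By~\eqref{eq:p}, the growth condition and $\kappa\ge16$, the base is at most
\[
e\kappa\bigl(4\cdot(2/3)^{\kappa-2}\bigr)^j\le 4e\kappa\,(2/3)^{\kappa-2}\le 64e\,(2/3)^{14}<2/3 .
\]
The sum is therefore at most $(2/3)^m\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infty}]
Take $r=\lceil\gamma\rceil$ and $H=JD$. By prepending $H$ \Call{} steps, we may assume that no \Get{}
starts during the first $H$ steps. Let $G$ be the $i$th \Get{} of process $q$. Its starting time is
random, so we first confine it to a small set. If $i\le H$, let $t_0=0$. Otherwise, let $t_0$ be the
time just before $q$ starts its $(i-H)$th \Get{}; if that never happens, $G$ costs nothing. Since the
schedule is fixed, $t_0$ can be recognized when it arrives. Condition on the execution up to $t_0$.

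In both cases $G$ starts after time $t_0+H$, and $G$ is among the first $H+1$ \Get{} operations that
$q$ starts after $t_0$. Counting steps as in the proof of Theorem~\ref{thm:poly}, the probes of $G$
lie in a set of at most $(H+1)L$ steps after time $t_0+H$, and this set is fixed by the conditioning.
By Lemma~\ref{lem:heal}, the array is unbalanced just before one of these steps with probability at
most
\[
\delta=(H+1)LJ\,(D+1)^J\eps=n^{O(\log\log n)}\,\eps=n^{-\omega(1)} .
\]
This bound does not depend on the conditioning, so Proposition~\ref{prop:fast} completes the proof.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusion}

Against an oblivious adversary, the probe count of a slot's holder identifies the operation that won
the slot before that operation begins. With this observation, the long-lived analysis of the
LevelArray reduces to a union bound over occupants and their probe counts.
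Lemma~\ref{lem:candidate} uses nothing about batches or about the distribution of probes, so it may
also help in analyzing other randomized objects that are repeatedly acquired and released.

\begin{thebibliography}{9}

\bibitem{AAGW13}
D.~Alistarh, J.~Aspnes, G.~Giakkoupis, and P.~Woelfel.
Randomized loose renaming in $O(\log\log n)$ time.
In \emph{Proc.\ PODC}, pages 200--209, 2013.

\bibitem{AKMS14}
D.~Alistarh, J.~Kopinsky, A.~Matveev, and N.~Shavit.
The LevelArray: A fast, practical long-lived renaming algorithm.
In \emph{Proc.\ ICDCS}, pages 348--357, 2014. Statement numbers refer to arXiv:1405.5461.

\bibitem{ABDPR90}
H.~Attiya, A.~Bar-Noy, D.~Dolev, D.~Peleg, and R.~Reischuk.
Renaming in an asynchronous environment.
\emph{J.\ ACM}, 37(3):524--548, 1990.

\bibitem{ABKU99}
Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal.
Balanced allocations.
\emph{SIAM J.\ Comput.}, 29(1):180--200, 1999.

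\bibitem{BK90}
A.~Z. Broder and A.~R. Karlin.
Multilevel adaptive hashing.
In \emph{Proc.\ SODA}, pages 43--53, 1990.

\bibitem{Kop14}
J.~Kopinsky.
\emph{Fast Long Lived Renaming}.
Thesis, Massachusetts Institute of Technology, 2014.

\bibitem{MA95}
M.~Moir and J.~H. Anderson.
Wait-free algorithms for fast, long-lived renaming.
\emph{Sci.\ Comput.\ Program.}, 25(1):1--39, 1995.

\bibitem{PS97}
A.~Panconesi and A.~Srinivasan.
Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds.
\emph{SIAM J.\ Comput.}, 26(2):350--368, 1997.

\bibitem{SSS95}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan.
Chernoff--Hoeffding bounds for applications with limited independence.
\emph{SIAM J.\ Discrete Math.}, 8(2):223--250, 1995.

\end{thebibliography}

\end{document}
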